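\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rinfty}{\mathbb{R}\cup\{\infty\}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[A Short Convergence Proof for TNNMG Methods]{A Short Convergence Proof for
Truncated Nonsmooth Newton Multigrid Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gr\"aser and Sander proved that all accumulation points of the Truncated Nonsmooth
Newton Multigrid (TNNMG) method are stationary, even if the local subproblems are
solved inexactly. This paper derives their theorem from one chain of inequalities
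at the given accumulation point. The argument does not use continuity of the
objective functional, and it needs only an upper semi-continuous bound for the
energy after a local step. This weaker condition can be verified for exact
minimization, sufficient descent, and first-order models by a single lemma.
\end{abstract}

\maketitle

\section{Introduction}

We study the minimization of a coercive, lower semi-continuous functional
$\Jcal:\R^n\to\Rinfty$ by successive corrections in subspaces $V_1,\dots,V_m$.
The standard example is
\begin{equation}\label{eq:separable}
  \Jcal(v)=\Jcal_0(v)+\sum_{k=1}^m\varphi_k(v_k),
\end{equation}
where $\Jcal_0$ is continuously differentiable, and $\varphi_k$ is a convex
function of the $k$-th block of unknowns. Discretized obstacle, contact, and
phase-field problems lead to such energies.

The Truncated Nonsmooth Newton Multigrid (TNNMG) method, which goes back
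to~\cite{GK}, alternates between an inexact Gau\ss--Seidel sweep over the subspaces
and a damped multigrid correction. Its general convergence theorem is due to
Gr\"aser and Sander~\cite[Theorem~4.1]{GS}, and has since been applied to brittle
fracture~\cite{GKS}. It says that every accumulation point $u$ of the iterates
minimizes $\Jcal$ on each of the spaces $u+V_k$.

The proof in~\cite{GS} passes to the limit in an entire sweep. It first refines
the subsequence until the $m$ intermediate iterates converge to auxiliary points.
It then interlaces the energies of different sweeps, and uses continuity of
$\Jcal$ to show that these points have equal energy. Next it derives fixed-point
equations for certain comparison operators, and finally it identifies all the
auxiliary points with $u$. Limits of entire sweeps are also used for block
coordinate methods by Tseng~\cite{Tseng} and by Razaviyayn, Hong, and
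Luo~\cite[Theorem~2(b)]{RHL}. In contrast, Bertsekas~\cite[Proposition~2.7.1]{Bert}
and \cite[Theorem~2(a)]{RHL} show block by block that the intermediate iterates
tend to $u$. They argue by contradiction with normalized search directions. This
requires a condition such as quasi-convexity along line segments, which is not
among the assumptions of the TNNMG theorem.

In this paper we compare all energies with the single number $\Jcal(u)$. Lower
semi-continuity shows that no iterate has less energy. If the input of a local
step tends to $u$, then the energy of its output is squeezed to $\Jcal(u)$. This
one estimate shows both that $u$ solves the local problem and that the output
tends to $u$ again. The limiting sweep, the interlacing, and the fixed-point
equations all disappear. So do the continuity of $\Jcal$ and the comparison
operators themselves.

The ingredients are classical. The induction over the blocks is the one
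of~\cite{Bert,RHL}. For its inductive step we use the compactness argument showing
that a minimizing sequence in the sense of Levitin and Polyak~\cite{LP} tends to
the minimizer if there is only one. Arbitrary non-increasing steps between sweeps
go back to Zangwill~\cite{Zang}, and one-sided local descent conditions to
Polak~\cite{Polak}. The idea of imposing regularity only on a bound for the energy
of each local solver is taken from~\cite{GS}. Our contribution is the shorter
argument and the weaker assumptions it permits. None of the cited results is used
in the proofs.

\medskip

Chapter~\ref{sec:method} fixes the notation, and Chapter~\ref{sec:convergence}
contains the theorem with its complete proof. Chapter~\ref{sec:local} is a
supplement, which shows that the weaker assumptions also shorten the analysis of
concrete local solvers.

\section{The abstract TNNMG iteration}
\label{sec:method}

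Let $\Jcal:\R^n\to\Rinfty$ be proper, lower semi-continuous, and coercive, the
latter meaning that its sub-level sets are bounded. We write
$\dom\Jcal=\{w\mid\Jcal(w)<\infty\}$. Let $V_1,\dots,V_m$ be subspaces of $\R^n$,
which may overlap. The local solvers and the correction step are arbitrary maps
\[
  \Mcal_1,\dots,\Mcal_m,\Ccal:\dom\Jcal\to\dom\Jcal
  \qquad\text{with}\qquad \Mcal_k(w)-w\in V_k .
\]
Starting from $u^0\in\dom\Jcal$, the method computes
\begin{equation}\label{eq:iteration}
  w^{\nu,0}=u^\nu,\qquad
  w^{\nu,k}=\Mcal_k(w^{\nu,k-1})\quad(k=1,\dots,m),\qquad
  u^{\nu+1}=\Ccal(w^{\nu,m}).
\end{equation}
In TNNMG, the map $\Ccal$ consists of a truncated inexact Newton step, a
projection, and a line search. All that matters here is that it does not increase
$\Jcal$.

\section{Global convergence}
\label{sec:convergence}

The following statement contains \cite[Theorem~4.1]{GS}. That theorem is the
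special case where $\Jcal$ is continuous on its domain, and the $g_k$ are
continuous and of the form $\Jcal\circ\tilde\Mcal_k$ for comparison operators
$\tilde\Mcal_k$.

\begin{theorem}\label{thm:main}
Let $\Jcal$ be proper, lower semi-continuous, and coercive, with a unique minimizer
on $w+V_k$ for each $w\in\dom\Jcal$ and each $k$. Suppose that there are functions
$g_1,\dots,g_m:\dom\Jcal\to\R$ with the following properties:
\begin{enumerate}
  \item[(i)] Monotonicity: $\Jcal(\Mcal_k(w))\le g_k(w)\le\Jcal(w)$ and
    $\Jcal(\Ccal(w))\le\Jcal(w)$ for all $w\in\dom\Jcal$.
  \item[(ii)] Semi-continuity: $g_k$ is upper semi-continuous on $\dom\Jcal$.
  \item[(iii)] Stability: $g_k(w)<\Jcal(w)$ unless $w$ minimizes $\Jcal$ on $w+V_k$.
\end{enumerate}
Then every accumulation point $u$ of the sequence $(u^\nu)$
from~\eqref{eq:iteration} is stationary, that is,
\begin{equation}\label{eq:stationary}
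  \Jcal(u)\le\Jcal(u+v)\qquad\forall v\in V_k,\quad k=1,\dots,m.
\end{equation}
\end{theorem}

\begin{proof}
The energy never increases, so lower semi-continuity gives
$\Jcal(u)\le\Jcal(w^{\nu,k})\le\Jcal(u^0)$ for all $\nu$ and $k$. In particular,
$u\in\dom\Jcal$ and the iterates are bounded. From now on, restrict $\nu$ to a
subsequence with $u^\nu\to u$.

Suppose that $w^{\nu,k-1}\to u$, as is the case for $k=1$. By (i) and (ii),
\begin{equation}\label{eq:chain}
  \Jcal(u)\le\limsup_\nu\Jcal(w^{\nu,k})\le\limsup_\nu g_k(w^{\nu,k-1})
  \le g_k(u)\le\Jcal(u).
\end{equation}
Hence $u$ minimizes $\Jcal$ on $u+V_k$, by (iii). Any accumulation point $y$ of
$(w^{\nu,k})_\nu$ lies in $u+V_k$, because $w^{\nu,k}-w^{\nu,k-1}\in V_k$. It
satisfies $\Jcal(y)\le\Jcal(u)$ by \eqref{eq:chain} and lower semi-continuity, so
$y=u$ by uniqueness. Thus the bounded sequence $(w^{\nu,k})_\nu$ tends to $u$, and
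\eqref{eq:stationary} follows by induction on $k$.
\end{proof}

Convergence to minimizers follows as in~\cite{GS}. The subspaces are called
\emph{compatible} with $\Jcal$ if every stationary $u\in\dom\Jcal$ is a global
minimizer.

\begin{corollary}
In the situation of Theorem~\ref{thm:main}, let the subspaces be compatible with
$\Jcal$. Then all accumulation points of $(u^\nu)$ minimize $\Jcal$. If there is
only one minimizer $u^*$, then $u^\nu\to u^*$.
\end{corollary}

\begin{proof}
The first claim is immediate. For the second, note that $(u^\nu)$ is bounded and
has no accumulation point other than $u^*$.
\end{proof}

The appeal to uniqueness in the proof of the theorem cannot be avoided. For
coordinate descent this phenomenon is known from Powell~\cite{Powell}. With a
correction step it already occurs in the plane.

\begin{example}
Let $\Jcal(x,y)=y(1-2x)$ on $[0,1]^2$ and $\Jcal=\infty$ elsewhere. Let $\Mcal_1$
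and $\Mcal_2$ minimize exactly in $x$ and $y$, breaking ties in favor of the value
$0$. Let $\Ccal$ map $(0,0)$ to $(1,0)$ and fix all other points. Then (i)--(iii)
hold with $g_1=-y$ and $g_2=\min\{0,1-2x\}$. Starting from $(1,0)$ we get
$u^\nu=(1,0)$ for all $\nu$, although $\Jcal(1,1)<\Jcal(1,0)$.
\end{example}

\section{Inexact local solvers}
\label{sec:local}

In~\cite{GS}, the assumptions on the local solvers are checked by means of a
continuity theorem for minimal values, an intermediate value construction of
$\tilde\Mcal_k$, and a perturbation estimate for variational inequalities. Since
Theorem~\ref{thm:main} asks only for a semi-continuous bound, one lemma can replace
all three.

We fix one subspace $V=V_k$ and omit the index $k$. As in~\cite{GS}, we now assume
that $D=\dom\Jcal$ is convex, that $\Jcal$ is continuous on $D$, and that one of
the following holds:
\begin{enumerate}
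  \item[(a)] In suitable linear coordinates, $V=\R^N\times\{0\}$ and
    $D=D_1\times D_2$ with $D_1\subset\R^N$. This is the case for the blocks
    of~\eqref{eq:separable}.
  \item[(b)] The set $D$ is given by finitely many strict or non-strict linear
    inequalities.
\end{enumerate}
Let $A=\{(w,v)\in D\times V\mid w+v\in D\}$ be the set of feasible corrections.
Given a continuous \emph{model error} $r:A\to[0,\infty)$, we set
\[
  Q(w,v)=\Jcal(w+v)+r(w,v),\qquad e(w)=\inf\{Q(w,v)\mid (w,v)\in A\}.
\]

\begin{lemma}\label{lem:local}
Assume either that $r=0$, or that $\Jcal$ is convex on each $w+V$ and
$r(w,tv)=o(t)$ as $t\downarrow0$ for each $(w,v)\in A$. Suppose that, for some
$\varepsilon\in(0,1]$,
\begin{equation}\label{eq:descent}
  \Jcal(w)-\Jcal(\Mcal(w))\ge\varepsilon\,\bigl(\Jcal(w)-e(w)\bigr)
  \qquad\forall w\in D.
\end{equation}
Then $g=(1-\varepsilon)\Jcal+\varepsilon e$ has the properties required of $g_k$ in
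Theorem~\ref{thm:main}.
\end{lemma}

The semi-continuity part of the proof is one half of Berge's maximum
theorem~\cite{Berge}, with feasible corrections adapted from
\cite[Corollaries~A.2 and~A.3]{GS}.

\begin{proof}
Since $r\ge0$ and $r(w,0)=0$, we have $\min\Jcal\le e\le\Jcal$. Together with
\eqref{eq:descent} this gives monotonicity.

For stability, let $g(w)=\Jcal(w)$, so that $e(w)=\Jcal(w)$. If $r=0$, this says
that $w$ minimizes $\Jcal$ on $w+V$. Otherwise, convexity yields for $(w,v)\in A$
and $t\downarrow0$
\[
  0\le Q(w,tv)-\Jcal(w)\le t\,\bigl(\Jcal(w+v)-\Jcal(w)\bigr)+o(t),
\]
and again $\Jcal(w)\le\Jcal(w+v)$.

For semi-continuity, let $w^l\to w$ in $D$ and $(w,v)\in A$. It suffices to show
\begin{equation}\label{eq:usc}
  \limsup_l e(w^l)\le Q(w,v),
\end{equation}
and then to take the infimum over $v$. In case~(a), the corrections
$v^l=(w_1+v_1-w^l_1,0)$ are feasible at $w^l$ and tend to $v$. Hence
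$e(w^l)\le Q(w^l,v^l)\to Q(w,v)$.

In case~(b), fix $t\in(0,1)$, and consider one of the defining inequalities
$\inner{b}{\cdot}\le c$ or $\inner{b}{\cdot}<c$. If $\inner{b}{v}\le0$, then
$w^l+tv$ inherits it from $w^l$. If $\inner{b}{v}>0$, then
$\inner{b}{w+tv}<\inner{b}{w+v}\le c$, so $w^l+tv$ satisfies it for large $l$. Thus
$(w^l,tv)\in A$ for large $l$, and $\limsup_l e(w^l)\le Q(w,tv)$. Letting
$t\uparrow1$ gives~\eqref{eq:usc}.
\end{proof}

\begin{example}
For $r=0$, condition~\eqref{eq:descent} asks for a fixed fraction of the best
possible decrease in $w+V$. This covers the exact and inexact solvers of
\cite[Lemmas~5.1--5.3]{GS}.
\end{example}

\begin{example}
Let $\Jcal$ have the form~\eqref{eq:separable} and be convex along the block $V$.
A first-order model replaces $\Jcal_0(w+v)$ by
$\Jcal_0(w)+\inner{\Jcal_0'(w)}{v}+M_0(v)$, where $M_0\in C^1(V)$, $M_0(0)=0$, and
$M_0'(0)=0$. Its error
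\[
  r(w,v)=\Jcal_0(w)+\inner{\Jcal_0'(w)}{v}+M_0(v)-\Jcal_0(w+v)
\]
is continuous, and $r(w,tv)=o(t)$. If the model dominates $\Jcal$, then $r\ge0$,
and any minimizer $v$ of the model satisfies $\Jcal(w+v)\le Q(w,v)=e(w)$. This is
\eqref{eq:descent} with $\varepsilon=1$. The solvers of \cite[Theorem~5.6]{GS} are
therefore covered as well. The uniform monotonicity of $M_0'$ assumed there can be
dropped whenever the model attains its minimum.
\end{example}

\end{document}
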